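# The Exact Layer Exponent of Rate Splitting at a Quantizing Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete memoryless networks with $K$ decode-and-forward (DF) relays and one quantizing relay are considered. The quantizing relay splits its index into layers and sends them by single-letter superposition coding, so that the DF relays can cancel part of its interference. The gain of such a scheme is its rate minus the rate that the same inputs deliver without the index. For fixed $0<\theta<1$, the least number of layers that preserves a fraction $\theta$ of the gain, for every network and every such scheme, is shown to be
$$\big(1+\theta(1-\theta)^{(1-\theta)/\theta}\big)^{K+o(K)}.$$
The exponent is the capacity of a Z-channel. The lower bound holds on networks in which unrestricted splitting achieves capacity. Within the same class of schemes, with time sharing, splitting multiplies the total rate by at most $3/2$ in the two-relay network and by at most $2$ for any $K$. Both constants are tight.

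## I. Introduction

A relay that quantizes cannot be predicted by the relays that decode. Mixed strategies [3]–[5] combine DF with noisy network coding (NNC) [2] or its short message version, and in them the quantizing relay interferes with the DF relays. Marić and Hui [1] reduce this interference by rate splitting in the manner of Han and Kobayashi [6]: the quantization index is divided into two layers, and the DF relay decodes one of them. They analyze the two-relay network and leave open larger networks, in which several nodes can benefit. The two-layer scheme was later applied to multihop virtual full-duplex channels [7], where each relay interferes with one other relay.

To see what changes in a larger network, suppose that $K$ DF relays hear the quantizing relay. Each may be able to decode a different part of its signal. The natural extension of [1] then has one layer for each of the $2^K$ subsets of relays, as in general superposition frameworks [8]. Fewer layers suffice in special cases. For the scalar Gaussian one-to-many interference channel, $K+1$ layers are optimal within a gap independent of the gains [9]. For Gaussian MIMO broadcast channels, streams can be eliminated at a bounded additive loss [10]. Interference caused to one or two unintended receivers is studied in [11]. To our knowledge, the worst-case tradeoff between rate and number of layers has not been determined.

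We determine its exponent for discrete memoryless networks with one quantizing relay, within a class of single-letter superposition schemes that contains the scheme of [1]. Our contributions are as follows:

1. The fraction of the gain that $L$ layers can always preserve is shown to equal the value of a finite packing problem. It is of order $\ln(2L)/K$ for $L\le2^K$.
2. The number of layers needed for a fixed fraction is found to first order in the exponent. Keeping half of the gain takes $(5/4)^{K+o(K)}$ layers. The harder direction is that this many suffice in every network.
3. In the two-relay network, splitting improves on time sharing among unsplit schemes by a factor of at most $3/2$. This factor is approached on networks where the scheme of [1] achieves capacity.
4. For large $K$, further splitting can improve the total rate of two layers, or of $2^{o(K)}$ layers, by a factor $2-o(1)$, and never by more than $2$.

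The upper bound on the number of layers combines an encoding argument in the spirit of the container method [12] with multiplicative weights for fractional packing [13]. In our examples the quantizing relay observes the destination's noise, as in [14].

## II. Main Result

We write $[L]=\{1,\dots,L\}$, $r(T)=\sum_{j\in T}r_j$ and $X_i^j=(X_i,\dots,X_j)$. Information is in bits, except that the binary entropy function $h$ is in nats.

The network has a source $0$, DF relays $1,\dots,K$, a quantizing relay $q$ and a destination $d=K+1$. The channel is $p(y_1^K,y_q,y_d|\bar x,x_q)$ on finite alphabets, where $\bar X=X_0^K$. Relays are strictly causal. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability.

Let $\Omega=\{1,\dots,K,d\}$. An *audience* is a subset of $\Omega$ that contains $d$. An *$L$-layer configuration* consists of the following.

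- Audiences $P_1,\dots,P_L$ and rates $r_1,\dots,r_L\ge0$. Node $k$ decodes the layers in $D_k=\{j:k\in P_j\}$.
- Independent finite random variables $U=(U_\Gamma)_{\Gamma\subseteq[L]}$. We write $V_D=(U_\Gamma)_{\Gamma\subseteq D}$.
- An input law $p(\bar x|u_\emptyset)$, a function $X_q=x_q(U)$, and a quantizer $p(\hat y|y_q,u)$.

The rates must satisfy
$$r(T)\le I(U;Y_d|V_{[L]\setminus T}),\qquad T\subseteq[L].\tag{1}$$
Here $U_\Gamma$ stands for a codeword indexed by the layers in $\Gamma$, and $U_\emptyset$ is a coded time-sharing variable. Only the number of parts of the index is restricted.

The *profile* of the configuration is $(\alpha_1,\dots,\alpha_K,\beta,\sigma)$, where
$$\begin{aligned}
\alpha_k&=\min_{T\subseteq D_k}\big\{I(X_0^{k-1}V_{D_k};Y_k|X_k^KV_{D_k\setminus T})-r(T)\big\},\\
\beta&=I(\bar X;\hat YY_d|U),\\
\sigma&=I(\bar X;Y_d|U)+r([L])-I(\hat Y;Y_q|\bar XUY_d).
\end{aligned}\tag{2}$$
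Its *rate* $R$ is the smallest coordinate of the profile. Its *base rate* is $R_{\rm b}=I(\bar X;Y_d|U)$, and its *gain* is $R-R_{\rm b}$.

Let $R_L$ be the supremum of the smallest coordinate over the convex hull of all $L$-layer profiles. Thus time sharing is free, and the audiences may change from slot to slot. Since zero-rate layers can be added, $R_L$ is nondecreasing. Let $R_\infty=\sup_LR_L$.

**Theorem 1.** *Every rate below $R_\infty$ is achievable.*

*Proof:* See Appendix A.

**Remark 1.** For $K=1$, every rate $R$ of [1, Thm. 2] is at most $R_2$. Let $X_{30},X_{31}$ be the auxiliary variables of that theorem. Take $P_1=\{1,d\}$, $P_2=\{d\}$ and $U_{\{1\}}=X_{30}$, and write $X_{31}$ as a function of $X_{30}$ and an independent $U_{\{1,2\}}$. Choose
$$r_1=\min\{I(X_{30};Y_d),\ I(X_0X_{30};Y_1|X_1)-R\},\qquad r_2=I(X_{31};Y_d|X_{30}).$$
Then (1) holds. The first bound of [1, Thm. 2] gives $r_1\ge0$ and $\alpha_1\ge R$, the second gives $\beta\ge R$, and the third and fifth give $\sigma\ge R$.

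For $K,L\ge1$, let $\phi(K,L)$ be the largest number such that
$$R_L\ge R_{\rm b}+\phi(K,L)\,(R-R_{\rm b})$$
for every network and every configuration of positive gain, with any number of layers. Let $L(K,\theta)$ be the least $L$ with $\phi(K,L)\ge\theta$.

**Theorem 2 (Number of layers).**

*(a) For fixed $0<\theta<1$,*
$$\lim_{K\to\infty}\frac{\ln L(K,\theta)}K=\kappa(\theta):=\ln\big(1+\theta(1-\theta)^{(1-\theta)/\theta}\big).$$

*(b) For $2\le L\le2^K$,*
$$(1-e^{-1})\frac{\ln L}K\le\phi(K,L)\le\frac{e\lceil\ln L\rceil}K.$$

*(c) $\phi(K,1)=1/(K+1)$, and $\phi(K,L)=1$ if and only if $L\ge2^K$.*

*Proof:* See Appendix C.

**Remark 2.** The exponent $\kappa(\theta)$ is the capacity, in nats, of the Z-channel that delivers a $1$ with probability $\theta$. Informally, the input says that a relay must decode a layer, and the output says that it hears the signal component carrying that layer.

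The proof rests on a packing problem. Let $\mu$ be a probability distribution on audiences. Given $P_1,\dots,P_L$, put
$$\mathcal N_k(T)=\{S:\ k\in S\subseteq P_j\text{ for some }j\in T\}.$$
Weights $\rho_1,\dots,\rho_L\ge0$ are *feasible* if
$$\rho(T)\le\mu(\mathcal N_k(T)),\qquad k\in\Omega,\ T\subseteq D_k.\tag{3}$$
Let $\Phi_L(\mu)$ be the maximum of $\rho([L])$ over audiences and feasible weights. If (3) holds up to an additive $\Delta\ge0$, then the weights $(\rho_j-\Delta)^+$ are feasible, so
$$\rho([L])\le\Phi_L(\mu)+L\Delta.\tag{4}$$
In particular, $\Phi_L$ is continuous.

**Theorem 3 (Reduction to packing).** *We have $\phi(K,L)=\min_\mu\Phi_L(\mu)$. Moreover, for every $\eta>0$ there is a network in which a $2^K$-layer configuration has rate $C$ and gain one bit, while $R_L\le C-1+\phi(K,L)+\eta$.*

**Theorem 4 (Total rate).**

*(a) In every network, $R_\infty\le(2-\phi(K,L))R_L$.*

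*(b) For $K=1$, $R_\infty=R_2\le\frac32R_1$. The ratio $R_2/R_1$ approaches $\frac32$ on networks in which the scheme of [1] achieves capacity.*

*(c) If $K\to\infty$ and $\ln L=o(K)$, there are networks with $R_\infty=C=1$ and $R_L\le\frac12+o(1)$.*

The inequality $\phi\ge\min_\mu\Phi_L(\mu)$ and Theorem 4(a) are proved in Appendix B. With Theorem 2(c), the latter gives the first sentence of Theorem 4(b). We next construct the networks that prove the remaining statements.

## III. Erasure Network

Fix a rational $\mu$, an integer $b\ge1$ and a rational $\epsilon\in(0,1)$. Let $n$ be large, with $N=\epsilon n$ and all $n\mu(S)$ integers. The inputs are $X_0,\dots,X_K\in\mathbb F_2^b$ and $X_q=(A_S)_S$, where $A_S\in\mathbb F_2^{n\mu(S)}$ for each audience $S$. Write $A^k=(A_S)_{S\ni k}$, so that $A^d=X_q$. The outputs are
$$\begin{aligned}
Y_k&=(X_{k-1}+\Lambda_kA^k,\ \Lambda_k,\ E_k),\qquad k\in[K],\\
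Y_q&=Z,\\
Y_d&=(X_K+Z_Je_1,\ J,\ E_d).
\end{aligned}$$
Here $\Lambda_k$ is a uniform binary matrix with $b$ rows, $Z$ is uniform on $\mathbb F_2^N$, $J$ is uniform on $[N]$, and $e_1$ is the first unit vector. The variable $E_k$ equals $A^k$ with probability $\epsilon$ and is erased otherwise. All this randomness is independent and is drawn afresh in each channel use.

Use one layer per audience, with $U_{\{S\}}=A_S$ and $r_S=N\mu(S)$. Take independent uniform inputs and $\hat Y=Z$. Then (1) holds with equality, $\alpha_k=\beta=b$, $R_{\rm b}=b-1$, and $\sigma=(b-1)+N-(N-1)=b$. The source sends only $b$ bits per use, so
$$R_\infty=C=b.$$

Now take any $L$-layer configuration. Put $\rho_j=r_j/N$, $\delta_k=b-\alpha_k$ and $\delta_d=0$. Define the random set
$$G=\{k\in\Omega:\ p(A^k|V_{D_k})>2^{-\sqrt n}\}.$$
It contains $d$, since $A^d$ is a function of $U$. Below, $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and is uniform over configurations.

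**Lemma 1.** *All $\delta_k$ are nonnegative, and*
$$\frac{(N-1)\beta+\sigma}N\le b-1+\rho([L]),\tag{5}$$
$$\rho(T)\le\frac1nH(A^k|V_{D_k\setminus T})+\frac{\delta_k}N\qquad(k\in\Omega,\ T\subseteq D_k),\tag{6}$$
$$\Pr[k\notin G]\le\frac{\delta_k}{(1-\epsilon)b}+o(1),\tag{7}$$
$$\frac1nH(A_S|V_{[L]\setminus T})\le\mu(S)\Pr[S\cap G\subseteq P_j\text{ for some }j\in T]+o(1)\qquad(T\subseteq[L]).\tag{8}$$

*Proof:* Let $s=I(\hat Y;Z_J|UJ)$. The bits of $Z$ are independent given $U$, so $I(\hat Y;Z|U)\ge Ns$. Therefore
$$I(\hat Y;Y_q|\bar XUY_d)=I(\hat Y;Z|U)-s\ge(N-1)s.$$
Also $R_{\rm b}\le b-1$ and $\beta\le b-H(Z_J|\hat YUJ)=b-1+s$. These give (5).

For a relay, the mutual information in $\alpha_k$ is at most $b+\epsilon H(A^k|V_{D_k\setminus T})$. The right side of (1) equals $\epsilon H(A^d|V_{[L]\setminus T})$. These give (6).

Taking $T=\emptyset$ in (2) gives $\delta_k\ge(1-\epsilon)H(\Lambda_kA^k|\Lambda_kV_{D_k})\ge0$. Fix $V_{D_k}=v$ with $\pi=\Pr[k\notin G|v]>0$. Given also $k\notin G$, the collision probability of $A^k$ is at most $2^{-\sqrt n}/\pi$. As in the leftover hash lemma [15], the conditional entropy of $\Lambda_kA^k$ given $\Lambda_k$ is then at least
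$$-\log_2(2^{-b}+2^{-\sqrt n}/\pi)\ge b-2^{b+1-\sqrt n}/\pi.$$
Multiplying by $\pi$ and averaging over $v$ gives (7).

For (8), let $H_\omega$ and $I_\omega$ denote quantities conditioned on $G=\omega$ and multiplied by $\Pr[G=\omega]$. If $k\in S\cap\omega$, then $A_S$ takes at most $2^{\sqrt n}$ values given $V_{D_k}$ and $G=\omega$. Hence $H_\omega(A_S|V_{D_k})\le\sqrt n$. For any $D,D'$,
$$H_\omega(A_S|V_{D\cap D'})\le H_\omega(A_S|V_D)+H_\omega(A_S|V_{D'})+I_\omega(V_D;V_{D'}|V_{D\cap D'}).$$
The last term is at most $H(G)\le K$, because $I(V_D;V_{D'}|V_{D\cap D'})=0$.

Suppose no $P_j$ with $j\in T$ contains $S\cap\omega$. Then $\bigcap_{k\in S\cap\omega}D_k$ is disjoint from $T$, and iteration gives $H_\omega(A_S|V_{[L]\setminus T})\le(K+1)(\sqrt n+K)$. For other $\omega$, use the bound $n\mu(S)\Pr[G=\omega]$. Summing over $\omega$ and adding $H(G)$ gives (8). ∎

The bounds that follow are affine in the profile, so they extend to the convex hull.

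*Proof of the converse in Theorem 3:* Take $\epsilon=1/2$. For $T\subseteq D_k$ and $S\ni k$, apply (8) to $T\cup([L]\setminus D_k)$. When $G=\Omega$, the event in (8) says exactly that $S\in\mathcal N_k(T)$. Summing over $S\ni k$ and using (6) and (7), we find that (3) holds up to
$$\Delta=\Big(\frac2b+\frac1N\Big)\sum_{k\in[K]}\delta_k+o(1).$$
At a point of the convex hull whose coordinates are all at least $b-1$, every $\delta_k\le1$. Hence (4) and (5) give
$$R_L\le b-1+\Phi_L(\mu)+2KL/b+o(1).$$
Choose $\mu$ close to a minimizer, then $b$ large, then $n$ large. ∎

*Proof of tightness in Theorem 4(b):* Take $K=L=b=1$, with $\mu$ uniform on the two audiences. If $P_1=\{1,d\}$, then (6) gives $\rho_1\le\frac12+\delta_1/N$. If $P_1=\{d\}$, then (6) and (8) give $\rho_1\le\frac12+\frac12\Pr[1\notin G]+o(1)$. By (5) and (7),
$$R_1\le\frac12+\frac{1-R_1}{2(1-\epsilon)}+o(1).$$
The resulting bound on $R_1$ tends to $2/3$ as $n\to\infty$ and then $\epsilon\to0$.

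On the other hand, take uniform inputs, $X_{30}=A_{\{1,d\}}$, $X_{31}=X_q$ and $\hat Y=Z$. The five bounds of [1, Thm. 2] become $R<1$, $R<1$, $R<1$, $R<2$ and $2R<2$. That scheme therefore achieves $C=1$. ∎

*Proof of Theorem 4(c):* Take $b=1$ and a small rational $\gamma>0$. Let $\mu$ include each relay independently with probability $\gamma^2$. Write $\bar\delta=\frac1K\sum_{k\in[K]}\delta_k$. Call a layer *wide* if its audience has more than $\gamma K$ relays.

By (6), $\rho(D_k)\le\gamma^2+\delta_k/N$ for each relay. Summing over relays shows that the wide layers have total weight at most $\gamma+\bar\delta/(\gamma N)$.

Let $T$ be the set of the other layers. By (6) with $k=d$ and by (8),
$$\rho(T)\le\Pr[S\cap G\subseteq P_j\text{ for some }j\in T]+o(1),$$
where $S\sim\mu$ is independent of $G$. If $G$ contains at least $2\gamma K$ relays, then at least $\gamma K$ of them lie outside each such $P_j$. The event then has conditional probability at most $Le^{-\gamma^3K}$. By (7) and Markov's inequality, $G$ contains fewer relays with probability at most $\bar\delta/((1-\epsilon)(1-2\gamma))+o(1)$. Now (5) gives
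$$R_L\le\gamma+Le^{-\gamma^3K}+\frac{1-R_L}{(1-\epsilon)(1-2\gamma)}+o(1).$$
Let $\gamma$ and $\epsilon$ tend to zero slowly as $K\to\infty$, and take $n$ large for each $K$. ∎

## IV. Discussion and Future Work

We determined the exponent of the number of layers that a quantizing relay needs in order to keep a given fraction of its gain. Two layers realize the full benefit of splitting in the network of [1]. With $K$ DF relays they guarantee only a fraction of order $1/K$ of the gain.

The lower bounds concern the schemes of Section II, in which DF relays use the index only to cancel interference. They are not bounds on arbitrary codes, and they do not cover Marton coding or structured codebooks. The examples have large alphabets, and in those for Theorem 3 the one-bit gain sits on a large base rate. Open problems include the tradeoff for Gaussian networks, the case of several quantizing relays, and the exact worst case of $R_\infty/R_L$ for exponential $L$.

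## Appendix A: Proof of Theorem 1

A convex combination of profiles is itself a profile: take the disjoint union of the layers and include the choice of configuration in $U_\emptyset$. It therefore suffices to treat one configuration and a rate $R>0$ below all coordinates of its profile.

We use the multilevel DF theorem [16], [17]. It states that in a discrete memoryless network with relays $1,\dots,K$ and destination $K+1$, any rate below
$$\min_{1\le k\le K+1}I(X_0^{k-1};Y_k|X_k^K)$$
is achievable, for any $p(\bar x)$. We apply it to frames of $B$ blocks of length $n$, treating the quantizing relay as part of the channel. We use the standard typicality lemmas [18], and $\delta>0$ is arbitrarily small.

*Codebook generation:* Let $\hat R=I(\hat Y;Y_q|U)+\delta$. Independently for each block, draw:

- i.i.d. words $\mathbf u_\Gamma((m_j)_{j\in\Gamma})$, where $m_j\in[\lceil2^{nr_j}\rceil]$;
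- a uniformly random map $\ell\mapsto m(\ell)=(m_1,\dots,m_L)$ on $[\lceil2^{n\hat R}\rceil]$;
- for each pair $\ell,\ell'$, a word $\hat{\mathbf y}(\ell'|\ell)$ from $p(\hat y|u)$ given $\mathbf u(m(\ell))$.

Call this code $\mathcal C$.

*Encoding:* Set $\ell_0=1$. In block $i$ the quantizing relay sends $x_q(\mathbf u(m(\ell_{i-1})))$. It then picks $\ell_i$ such that $\hat{\mathbf y}(\ell_i|\ell_{i-1})$ is jointly typical with $\mathbf u$ and $\mathbf y_q$. Let the other inputs of the frame be drawn symbolwise from $p(\bar x|u_\emptyset)$. By the covering and Markov lemmas, the true words are jointly typical with high probability.

We bound the mutual informations of the frame by testing it with auxiliary random codes that induce this input law.

*Relay $k$:* In each block, draw $2^{nR}$ words $\mathbf x_0^{k-1}(w)$ given $(\mathbf x_k^K,\mathbf u_\emptyset)$. The relay looks for a $w$ that is typical with $\mathbf x_k^K$, $\mathbf y_k$ and $\mathbf v_{D_k}$ for some value of the layers in $D_k$. There are $O(2^{n(R+r(T))})$ candidates in which $w$ and exactly the layers in $T$ are wrong. Each passes with probability at most $2^{-n(\alpha_k+r(T)-\delta)}$. The error probability vanishes.

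*Destination:* As in [2], draw $2^{nBR}$ words $\bar{\mathbf x}(w)$ spanning the frame. The destination looks for a $w$ that is typical in all blocks for some $(\ell_1,\dots,\ell_B)$. Fix a wrong $w$ and a block $i$.

If $\ell_{i-1}$ is correct, the block passes with probability at most $2^{-n(\beta-\delta)}$. If it is wrong, consider the event that $m(\ell_{i-1})$ is wrong exactly on $T$ and the block passes. Its probability has exponent at least
$$r([L]\setminus T)+I(\bar XU;Y_d|V_{[L]\setminus T})+I(\hat Y;\bar XY_d|U)-\delta\ \ge\ \sigma+\hat R-2\delta.$$
The inequality uses (1) and the Markov chain $\hat Y-(Y_q,U)-(\bar X,Y_d)$.

Condition on the true inputs, outputs and indices, and on the quantization words examined by the relay. The tests in different blocks are then independent. The union bound over wrong messages and index sequences is
$$O\Big(2^{nBR+n\hat R}\big(2^{-n(\beta-\delta)}+2^{L}2^{-n(\sigma-2\delta)}\big)^B\Big),$$
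which vanishes for fixed large $B$.

*Conclusion:* Fano's inequality and data processing give, for all $k\le K+1$,
$$I(\mathbf X_0^{k-1};\mathbf Y_k|\mathbf X_k^K,\mathcal C)\ge nB(R-o(1)).$$
There are finitely many codes. A fixed schedule that uses each with frequency close to its probability gives a memoryless network with nearly these mutual informations per frame. The DF theorem completes the proof. ∎

## Appendix B: Direct Parts of Theorems 3 and 4

Take a configuration with positive gain, audiences $S_i$, rates $r_i$ and total index rate $r$. Then $r>0$, since $\sigma>R_{\rm b}$. Put $\mu(S)=\sum_{i:S_i=S}r_i/r$, and let $(P_j,\rho_j)_{j\in[L]}$ attain $\Phi=\Phi_L(\mu)\le1$.

*Merging the layers:* Primes denote the new configuration, which has audiences $P_j$ and rates $r'_j=r\rho_j$. Assign each old variable $U_\Gamma$ to the index set
$$\Gamma'=\{j:\ P_j\supseteq S_i\text{ for some }i\in\Gamma\}.$$
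Let $U'_{\Gamma'}$ be the tuple of the variables assigned to $\Gamma'$. The inputs are unchanged.

Fix $k\in\Omega$ and $T'\subseteq D'_k$. Let $T=\{i:S_i\in\mathcal N_k(T')\}\subseteq D_k$. Then:

1. $r'(T')\le r(T)$, by (3);
2. $\Gamma\subseteq D_k$ implies $\Gamma'\subseteq D'_k$;
3. if $\Gamma$ meets $T$, then $\Gamma'$ meets $T'$.

Let $W$ consist of the $U_\Gamma$ with $\Gamma\subseteq D_k$ and $\Gamma\cap T\ne\emptyset$. By item 2, $W$ is part of $V'_{D'_k}$. Let $\tilde V$ be the rest of $V'_{D'_k}$. By items 2 and 3, $\tilde V$ contains both $V_{D_k\setminus T}$ and $V'_{D'_k\setminus T'}$. For a relay $k$,
$$\begin{aligned}
I(X_0^{k-1}V'_{D'_k};Y_k|X_k^KV'_{D'_k\setminus T'})&\ge I(X_0^{k-1}W;Y_k|X_k^K\tilde V)\\
&\ge I(X_0^{k-1}W;Y_k|X_k^KV_{D_k\setminus T})\ \ge\ \alpha_k+r(T).
\end{aligned}$$
The first step is the chain rule. The second removes conditioning on independent variables. By item 1, $\alpha'_k\ge\alpha_k$. The same computation for $k=d$, without the $X$ variables, proves (1) for the new rates.

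*Thinning the quantizer:* Let $\hat Y'$ equal $\hat Y$ with probability $\Phi$ and be erased otherwise, independently of everything else. Then
$$\beta'=R_{\rm b}+\Phi(\beta-R_{\rm b}),\qquad\sigma'=R_{\rm b}+\Phi(\sigma-R_{\rm b}).$$
Hence $R_L\ge R_{\rm b}+\Phi(R-R_{\rm b})$, which completes the proof of Theorem 3. ∎

*Proof of Theorem 4(a):* By Appendix A, $R_\infty$ is the supremum of the rates $R$ of single configurations. If $R\le R_{\rm b}$, moving all of $U$ into $U_\emptyset$ and dropping $\hat Y$ gives rate at least $R$ with no layers.

Otherwise, write $\phi=\phi(K,L)$. The merged configuration has all $\alpha_k\ge R$ and $\beta,\sigma\ge\phi R$. A second configuration gathers all $U_\Gamma$ with $\Gamma\ne\emptyset$ into one layer of rate $r$ and audience $\{d\}$. It has all $\alpha_k\ge0$ and $\beta,\sigma\ge R$. Giving the first configuration weight $1/(2-\phi)$ makes every coordinate at least $R/(2-\phi)$. ∎

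## Appendix C: Proof of Theorem 2

By Theorem 3 we must evaluate $\min_\mu\Phi_L(\mu)$. We use the following sufficient condition for (3).

*Routing condition.* For each $j$ and each $k\in P_j$ there is a measure $\nu_{jk}$ on $\{S:k\in S\subseteq P_j\}$ with mass $|\nu_{jk}|\ge\rho_j$, and $\sum_{j\in D_k}\nu_{jk}\le\mu$ for each $k$.

### 1) Part (c)

Start from $P=\Omega$. While some relay $k\in P$ has $\mu\{S:k\in S\subseteq P\}<1/(K+1)$, delete it. At most $K$ deletions occur, so at the end $\mu\{S\subseteq P\}\ge1/(K+1)$. One layer of weight $1/(K+1)$ is therefore feasible. No larger weight is feasible when $\mu$ is uniform on the audiences with at most one relay.

If $L\ge2^K$, then $\rho=\mu$ is feasible. Conversely, let $\mu$ have full support and let $\rho([L])=1$ be feasible. By max-flow min-cut, the constraints for $k=d$ give a coupling of $S\sim\mu$ and $j\sim\rho$ with $S\subseteq P_j$. The constraints $T=D_k$ give $\Pr[k\in P_j]\le\Pr[k\in S]$. Hence $P_j=S$ almost surely, and $L\ge2^K$.

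### 2) Part (b)

Let $\theta=L^{1/K}-1\in(0,1]$. For a measure $\mu'$ and an audience $P$, put $\nu_P(S)=\mu'(S)(1-\theta)^{|P\setminus S|}$ for $S\subseteq P$, with $0^0=1$. If each relay lies in $P$ independently with probability $1/(1+\theta)$, then
$$\mathbb E|\nu_P|=(1+\theta)^{-K}|\mu'|=|\mu'|/L.$$
Choose $P$ to maximize $|\nu_P|$. For a relay $k\in P$,
$$\nu_P\{S\not\ni k\}=(1-\theta)|\nu_{P\setminus\{k\}}|\le(1-\theta)|\nu_P|.$$
The restrictions of $\nu_P$ to $\{S\ni k\}$ thus route a layer of weight $\theta|\nu_P|$. Start from $\mu'=\mu$, subtract $\nu_P$, and repeat $L$ times. The total weight is at least $\theta(1-(1-1/L)^L)\ge(1-e^{-1})(\ln L)/K$.

For the upper bound, let $\mu$ be uniform on the audiences with exactly $s\ge1$ relays. Put $t_j=|P_j|-1$. Summing the constraints $T=D_k$ over the relays, and taking $T=\{j\}$ at $d$, gives
$$\sum_j\rho_jt_j\le s,\qquad\rho_j\le\binom{t_j}s\Big/\binom Ks.\tag{9}$$
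Discard layers of weight zero. Taking $T=\{j\}$ at a relay in $P_j$ gives
$$\rho_j\le\binom{t_j-1}{s-1}\Big/\binom Ks\le\frac sK\Big(\frac{t_j}K\Big)^{s-1}.$$
This implies $K\rho_j/s\le(\rho_jt_j/s)^{1-1/s}$. By (9) and concavity, $\rho([L])\le sL^{1/s}/K$. Take $s=\lceil\ln L\rceil$.

### 3) Lower bound in part (a)

Fix $0<\theta'<\theta$. Put $\zeta=e^{-h(\theta')/\theta'}$, so that $\kappa(\theta')=\ln(1+\zeta)$ and $\zeta\le\theta'$. Use (9) with $s=\lfloor pK\rfloor$, where $p=\zeta/(1+\zeta)$.

Layers with $t_j>s/\theta'$ have total weight at most $\theta'$. Total weight $\theta$ therefore requires
$$L\ge(\theta-\theta')\binom Ks\Big/\binom{\lfloor s/\theta'\rfloor}s.$$
The exponent of the right side is $h(p)+p\ln\zeta=\kappa(\theta')$. Let $\theta'\uparrow\theta$.

### 4) Upper bound in part (a)

Put $m=K+1$. Fix $\theta\in(0,1)$ and $\eta\in(0,\frac12)$, and write $\kappa=\kappa(\theta)$. Constants in $O(\cdot)$ depend only on $\eta$.

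Suppose that each $P\subseteq\Omega$ assigns a price $c_k(P)\in[0,\infty]$ to each $k\in P$, and that prices do not decrease when $P$ shrinks. Call $P$ *cheap* if $\sum_{k\in P}c_k(P)\le1+2\eta$. Given $S\subseteq\Omega$ and $y\in[0,\infty)^S$, call $P$ *terminal* if $S\subseteq P$ and either $P$ is cheap or $y_k<c_k(P)$ for some $k\in S$.

**Lemma 2.** *There is a random subset of $\Omega$, whose law does not depend on $(S,y)$, that is terminal with probability at least*
$$p_0=\exp\big(-m\kappa-mh(\eta)-O(\ln m)\big)$$
*for every $(S,y)$ with $\sum_ky_k\le\theta$.*

*Proof:* We first describe a process that knows $(S,y)$, and then imitate it blindly.

*The informed process.* It starts from $P=\Omega$, keeps $P\supseteq S$, and stops as soon as $P$ is terminal. While it runs, $P$ is not cheap and $c_k(P)\le y_k$ on $S$.

Let $S_0=\{k\in S:y_k>1/(\eta m)\}$, so $|S_0|\le\eta m$. The set $P$ is partitioned into classes. Each element of $S_0$ is its own class. The other classes are called *ordinary*, and initially there is one. A round has three steps.

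1. While some $k\in P\setminus S_0$ has price above $1/(\eta m)$, delete the first such $k$. It cannot lie in $S$.
2. Round the prices down to multiples of $\eta/m$. Refine the classes so that the rounded price $c_B$ is constant on each class $B$. Since $P$ is not cheap, $\sum_Bc_B|B|>1+\eta$.
3. Replace each class $B$ by a uniformly random subset of size $\lfloor n_B\rfloor$ containing $S\cap B$, where $n_B$ is defined next.

Put $s_B=|S\cap B|$. For $\lambda>0$ let
$$n_B(\lambda)=\min\{|B|,\ s_B/(1-e^{-\lambda c_B})\},$$
with $n_B(\lambda)=|B|$ if $c_B=0$. The sum $\sum_Bc_Bn_B(\lambda)$ is continuous, and tends to $\sum_Bc_Bs_B\le\theta<1$ as $\lambda\to\infty$. If it equals $1$ at some $\lambda^*>0$, set $n_B=n_B(\lambda^*)$. Otherwise set $\lambda^*=0$ and $n_B=n_B(0+)$, in which case only classes disjoint from $S$ shrink. In both cases $n_B\ge s_B$ and $\sum_Bc_Bn_B\le1$.

Between two executions of Step 2, the rounded prices of the surviving elements rise by more than $\eta$ in total. At Step 2 a price is at most $y_k$ on $S_0$ and at most $1/(\eta m)$ elsewhere, so all rises together are at most $1+1/\eta$. There are thus $O(1)$ rounds. Each refinement splits an ordinary class into at most $1+\eta^{-2}$ parts, so there are $O(1)$ ordinary classes.

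*The potential.* Let $\chi$ be the sum, over all executions of Step 3 so far and all classes with $s_B>0$, of
$$|B|\,h(s_B/|B|)-n_B\,h(s_B/n_B).$$
We show that $\chi\le m\kappa$. Let $g(t)=\ln(e^t-1)$, with $g(0)=-\infty$. For real $x\ge s_B$, define
$$F_\lambda(B,x)=\inf_{u>0}\Big\{xu+\sum_{k\in S\cap B}\big(g(\lambda y_k)-g(u)\big)^+\Big\}.$$
We claim that throughout the process,
$$\Psi(\lambda):=\chi+\sum_BF_\lambda(B,|B|)-\lambda\le m\kappa\qquad\text{for all }\lambda>0.\tag{10}$$

The function $g$ is concave, and its tangent at $-\ln(1-\theta)$ is $t\mapsto g(\kappa)+t/\theta$. Taking $u=\kappa$ therefore gives $\sum_BF_\lambda\le m\kappa+\lambda\sum_ky_k/\theta$, which proves (10) initially.

Since $F_\lambda$ is nondecreasing in $x$, neither Step 1 nor the rounding down of $n_B$ increases $\Psi$. Refinement does not increase it either, because the parts may use different values of $u$. It remains to check the change from sizes $|B|$ to sizes $n_B$.

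*Case $\lambda\ge\lambda^*$.* A class with $s_B=0$ has $F_\lambda=0$. For any other class that shrinks, both $x=|B|$ and $x=n_B$ satisfy $s_B/x\le1-e^{-\lambda c_B}$. For such $x$,
$$F_\lambda(B,x)=x\,h(s_B/x)+\sum_{k\in S\cap B}g(\lambda y_k).$$
Indeed, without the positive parts this value is the minimum, attained at $u=-\ln(1-s_B/x)$. This $u$ satisfies $u\le\lambda c_B\le\lambda y_k$, so the positive parts change nothing there. The decrease of $F_\lambda$ thus equals the increase of $\chi$, and $\Psi(\lambda)$ is unchanged.

*Case $\lambda=a\lambda^*>0$ with $a<1$.* We show that
$$F_{a\lambda^*}(B,n_B)\le F_{\lambda^*}(B,n_B)-(1-a)\lambda^*c_Bn_B.\tag{11}$$
If $c_Bn_B=0$, this is monotonicity in $\lambda$. Otherwise $s_B\ge n_B(1-e^{-\lambda^*c_B})$. For $u<\lambda^*c_B$, the expression defining $F_{\lambda^*}(B,n_B)$ has derivative $n_B-s_B/(1-e^{-u})\le0$. Its infimum may therefore be restricted to $u\ge\lambda^*c_B$.

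Now replace $(\lambda^*,u)$ by $(a\lambda^*,au)$. The linear term falls by at least $(1-a)\lambda^*c_Bn_B$. The other terms do not grow, because $tg'(t)=t/(1-e^{-t})$ is increasing, and hence $g(at)-g(au)\le g(t)-g(u)$ for $t\ge u$. This proves (11).

Summing (11) and using $\sum_Bc_Bn_B=1$ gives $\Psi(a\lambda^*)\le\Psi(\lambda^*)\le m\kappa$ for the new sizes. Thus (10) holds. Since $F_\lambda\ge0$, letting $\lambda\to0$ gives $\chi\le m\kappa$.

*The blind process.* Guess $S_0$ uniformly among the at most $e^{mh(\eta)}$ sets of size at most $\eta m$. Run the maximal number of rounds without testing for termination. Steps 1 and 2 need only $S_0$ and the prices. In Step 3, for each ordinary class, guess a size in $\{0,\dots,|B|\}$ uniformly and keep a uniform subset of that size. Finally, output a uniformly chosen one of the at most $m+1$ distinct sets visited.

Compare the probabilities of a given informed trajectory under the two processes. For one class in Step 3, the ratio of blind to informed probability is
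$$\frac1{|B|+1}\binom{\lfloor n_B\rfloor}{s_B}\Big/\binom{|B|}{s_B}.$$
We have $\ln\binom{\lfloor x\rfloor}s=xh(s/x)+O(\ln m)$ for $1\le s\le x\le m$, and there are $O(1)$ such factors. Their product is therefore at least $e^{-\chi-O(\ln m)}$. Including the guesses of $S_0$ and of the output set, and summing over informed trajectories, proves the lemma. ∎

The next lemma finds one inexpensive layer that spreads its load over many audiences.

**Lemma 3.** *Let $M=2m/(\eta p_0)$. Let $\mu$ be a distribution on audiences, let $y_k(S)>0$ for $k\in S$, and put $\Xi=\mathbb E_\mu\sum_{k\in S}y_k(S)$. There are an audience $P$ and, for each $k\in P$, a probability distribution $W_k\le M\mu$ on $\{S:k\in S\subseteq P\}$, such that*
$$\sum_{k\in P}\mathbb E_{W_k}y_k(S)\le(1+\eta)(1+2\eta)\,\Xi/\theta.$$

*Proof:* Scale $y$ so that $(1+\eta)\Xi=\theta$. By Markov's inequality, the audiences with $\sum_ky_k(S)\le\theta$ have mass at least $\eta/2$. Let $c_k(P)$ be the least $t$ such that
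$$\mu\{S:\ k\in S\subseteq P,\ y_k(S)\le t\}\ge1/M,\tag{12}$$
and let it be $\infty$ if there is none. These prices do not decrease when $P$ shrinks.

By Lemma 2 and averaging, some fixed $P$ is terminal for a set of audiences of mass at least $\eta p_0/2=m/M$. In particular $d\in P$. For each $k\in P$, the audiences with $k\in S\subseteq P$ and $y_k(S)<c_k(P)$ have mass less than $1/M$. Their union has mass less than $m/M$, so $P$ must be cheap. Let $W_k$ be $\mu$ conditioned on the event in (12) with $t=c_k(P)$. ∎

*Constructing the layers.* Fix $\mu$ and work on its support. Put
$$L=\lceil mM/\eta\rceil,\qquad\theta'=\frac\theta{(1+\eta)^3(1+2\eta)},\qquad w=\theta'/L.$$
We choose the layers $(P_j,(W_{jk})_{k\in P_j})$ one at a time. The current load is
$$z_k(S)=w\sum_jW_{jk}(S)/\mu(S),$$
summed over the layers chosen so far with $k\in P_j$. The next layer is obtained from Lemma 3 with $y_k(S)=e^{mz_k(S)}$.

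One layer raises $mz_k(S)$ by at most $mwM\le\eta$, and $e^x\le1+(1+\eta)x$ on $[0,\eta]$. It therefore raises $\Xi$ by at most
$$(1+\eta)mw\sum_{k\in P_j}\mathbb E_{W_{jk}}y_k(S)\le\frac{m\,\Xi}{(1+\eta)L}.$$
Initially $\Xi\le m$, so after $L$ layers $\Xi\le me^{m/(1+\eta)}$. Since $(z-1)^+\le e^{m(z-1)}$, the final overload satisfies
$$\sum_S\mu(S)\sum_{k\in S}(z_k(S)-1)^+\le me^{-m\eta/(1+\eta)}.\tag{13}$$

Set $\nu_{jk}(S)=wW_{jk}(S)/\max\{1,z_k(S)\}$ and $\rho_j=\min_{k\in P_j}|\nu_{jk}|$. The routing condition holds. The total mass removed, $\sum_j\sum_{k\in P_j}(w-|\nu_{jk}|)$, equals the left side of (13). Hence $\Phi_L(\mu)\ge\theta'-o(1)$ as $K\to\infty$, uniformly in $\mu$, with
$$\ln L\le m\kappa(\theta)+mh(\eta)+O(\ln m).$$

Given a target $\theta_0\in(0,1)$, take $\theta>\theta_0$ and then $\eta$ so small that $\theta'>\theta_0$. Letting $\eta\to0$ and then $\theta\downarrow\theta_0$ gives $\limsup_KK^{-1}\ln L(K,\theta_0)\le\kappa(\theta_0)$. ∎
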